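\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\LL}{\mathcal L}
\newcommand{\II}{\mathcal I}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{An Order-Optimal Separation Principle on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable and observable linear system with noise of size $\eps$, optimal output feedback splits into an observer and a controller, and its cost is proportional to $\eps^2$. We study the same problem for invariant systems on Lie groups, when the linearized system may be neither controllable nor observable. The reference is a permanent trajectory with bounded adjoint flow, for instance any steady state, or any permanent trajectory on a compact group. The process and measurement noises are nondegenerate and both have size $\eps$. Under two Lie rank conditions, we prove that the least average of the truncated squared error plus the control energy, over all causal output feedbacks, has the exact order $\eps^{2\kappa/(2\kappa-1)}$. Here $\kappa$ is the larger of a controllability depth and an observability depth, both computed in the Lie algebra. A law which probes, estimates, and then steers as if the estimate were exact attains this order. The result holds for horizons between $\eps^{-2}$ and any fixed power of $1/\eps$. On compact groups, under a global observability condition, it also holds for an infinite horizon. For a wheeled robot at rest among sonar landmarks the exponent is $4/3$.
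\end{abstract}

\section{Introduction}

The linear separation principle has two parts. The first concerns stability: a convergent observer can be connected to a stabilizing state feedback. The second concerns optimality: with Gaussian noise and a quadratic cost, no causal law does better than the optimal state feedback applied to the Kalman estimate (\citealp{wonham,georgiou}).

The first part has many non-linear versions, see \cite{gokhale} for a recent one. The second fails in general, because the input also determines how much is learned about the state. This is the dual effect of \cite{feldbaum}, see also \cite{barshalom}. Bilinear observations already make the separated design suboptimal (\citealp{sattar}). The optimal law is then described by a dynamic programming equation on a space of probability measures, from which even the size of the optimal cost is hard to extract.

For invariant systems on Lie groups, \cite{bmrs} obtained the first part locally around the permanent trajectories, where the linearized error system is time-invariant. Later work includes an invariant LQG controller for a car (\citealp{diemer}), local stability of the invariant extended Kalman filter (\citealp{barrau}), and global observers for a class of systems on groups (\citealp{liu}). These results do not compare a design with all causal laws. Moreover the linearized system can be of little use: \cite{bmrs} point out that for their robot at rest it is not controllable. Without noise, degenerate targets have been treated by alternating observation and control (\citealp{sontag,coron,shim}) or by perturbing the feedback (\citealp{brivadis}). To our knowledge the best performance achievable with noise was not known. In this paper we determine its order of magnitude around permanent trajectories with bounded adjoint flow.

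In Section 2 we recall the linear result and explain which exponent to expect when it does not apply.

In Section 3 we define two integers $\kappa_c$ and $\kappa_o$, assumed finite, and state the main theorem. With noise of size $\eps$ and polynomially long horizons, the optimal cost has order $\eps^{2k/(2k-1)}$, where $k=\kappa_c$ for state feedback and $k=\max(\kappa_c,\kappa_o)$ for output feedback. A lack of linear observability is thus exactly as expensive, in order, as a lack of linear controllability of the same depth, and the two defects do not compound. We then build a controller and an observer which attain these orders. The alternation of the two comes from the deterministic papers just cited. We also use nilpotent approximation (\citealp{bellaiche,jean}), recurrence of the drift (\citealp{js}) and universal inputs (\citealp{sussmann}).

In Section 4 we prove that no causal law does better. This is the main step, since a law may choose its experiments adaptively. We compare two motions of the system which generate the same outputs, hence the same inputs. Bounding estimation errors by such a change of measure goes back to \cite{bobrovsky}. The new point is a perturbation, itself generated by a feedback, which remains hidden to the right order whatever the law does near the reference.

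In Section 5 we treat the wheeled robot and show that every exponent occurs. In Section 6 we pass to an infinite horizon on compact groups.

\section{The linear separation principle}

Consider
\begin{align*}
dx&=(Ax+Bv)\,dt+\eps\sigma\,dW,\\
dY&=Cx\,dt+\eps\,dV,
\end{align*}
where $W,V$ are independent standard Brownian motions and $\sigma$ is invertible. If $(A,B)$ is controllable and $(A,C)$ is observable, the least long-run average of $\EE(|x|^2+|v|^2)$ is
\[
\eps^2\operatorname{tr}(\sigma^TP\sigma)+\eps^2\operatorname{tr}(B^TPSPB),
\]
where $P$ and $S$ solve the control and filtering Riccati equations. The first term is the optimal cost when the state is known. Partial observation therefore changes the constant but not the order.

The following heuristic, which is not used in the proofs, indicates what happens for a non-linear system whose linearization has undamped hidden modes. Such a mode diffuses to a size $\delta$ in a time $\tau=\delta^2/\eps^2$. Suppose that once per period $\tau$ we perform a maneuver of amplitude $a$ and unit duration. The average cost is about $\delta^2+a^2/\tau$. If the mode is reached through brackets of length $k$, correcting it requires $a^k\geq\delta$. If instead it appears in the output with a coefficient $a^{k-1}$, detecting it requires $\eps/a^{k-1}\leq\delta$. Both constraints lead to the same optimum,
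\begin{equation}\label{eq:scales}
\eps=a^{2k-1},\qquad \delta=a^k,\qquad \tau=a^{2-2k},
\end{equation}
with a cost of order $\delta^2=\eps^{2k/(2k-1)}$. Similar balances occur in fully observed tracking with small intervention costs (\citealp{cai}).

\section{A separation principle for invariant systems with noise}

Let $G$ be a connected Lie group of dimension $n\geq1$, with identity $e$ and Lie algebra $\g$. Consider the left-invariant Stratonovich equation
\begin{equation}\label{eq:x}
dx=x\circ\bigl((\xi_0+Bu)\,dt+\eps\sigma\,dW\bigr),
\end{equation}
where $\xi_0\in\g$, the maps $B:\RR^m\to\g$ and $\sigma:\RR^n\to\g$ are linear, and $\sigma$ is invertible. Such equations have unique solutions, which do not explode (\citealp{hakim}). A constant input $u_r$ generates the \emph{permanent trajectory} $x_r(t)=x_r(0)\exp(t\xi)$, with $\xi=\xi_0+Bu_r$. The tracking error $\eta=x_r^{-1}x$ obeys a time-invariant equation with input $v=u-u_r$. We take $\eta_0=e$, and we measure
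\begin{equation}\label{eq:y}
dY=h(\eta)\,dt+\eps\,dV.
\end{equation}
The map $h:G\to\RR^p$ is smooth and constant on the cosets $gH$ of a closed subgroup $H$, and the kernel of $C:=Dh(e)$ is the Lie algebra $\h$ of $H$. Every equivariant output $h(x)=x\cdot y_0$ has these properties, with $H$ the stabilizer of $y_0$. In that case $h(\eta)=x_r^{-1}\cdot h(x)$ is the output expressed in the frame of the reference, as in \cite{bmrs}. The linearized error system is $(-\ad_\xi,B,C)$.

\begin{defn}
The permanent trajectory is \emph{neutral} if $R_t:=\Ad_{\exp(t\xi)}$ is bounded for $t\in\RR$.
\end{defn}

Steady states are neutral on every group. So are all permanent trajectories on compact groups, and circles on $SE(2)$. Straight lines on $SE(2)$ are not.

The controllable and unobservable subspaces of the linearized system are
\[
D_1=\spn\{R_tBv:\ t\in\RR,\ v\in\RR^m\},\qquad \h_1=\bigcap_{t\in\RR}R_t\h .
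\]
Put $D_0=0$, $\h_j=\g$ for $j\leq0$, and for $j\geq1$
\[
D_{j+1}=D_j+[D_1,D_j],\qquad \h_{j+1}=\{\zeta\in\h_j:\ [D_1,\zeta]\subset\h_j\}.
\]
Filtrations of this kind are classical in the geometry of filtered manifolds (\citealp{morimoto}). All these spaces are $R_t$-invariant. The Jacobi identity gives, by induction on $i$,
\begin{equation}\label{eq:filt}
[D_i,D_j]\subset D_{i+j},\qquad [D_i,\h_j]\subset\h_{j-i}.
\end{equation}

\begin{defn}
The \emph{controllability depth} $\kappa_c$ is the least $j\geq1$ with $D_j=\g$. The \emph{observability depth} $\kappa_o$ is the least $j\geq1$ with $\h_j=0$. We set $\kappa=\max(\kappa_c,\kappa_o)$.
\end{defn}

Both depths are finite exactly when $D_1$ generates $\g$ and $\h$ contains no non-zero ideal of $\g$. We have $\kappa=1$ exactly when the linearized system is controllable and observable.

Control laws are understood in the usual weak sense (see e.g. \citealp{fleming}). Let $W$ and $Y/\eps$ be independent standard Brownian motions under a probability $\QQ$, with filtration $(\FF_t)$. An \emph{output feedback} on $[0,T]$ is a progressively measurable functional $v$ of $Y$, almost surely square integrable in time, such that
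\begin{equation}\label{eq:Lambda}
\Lambda_T=\exp\Bigl(\frac1{\eps^2}\int_0^T\langle h(\eta),dY\rangle-\frac1{2\eps^2}\int_0^T|h(\eta)|^2dt\Bigr)
\end{equation}
has $\QQ$-expectation one. Under $\PP=\Lambda_T\QQ$, equations \eqref{eq:x}-\eqref{eq:y} hold with independent Brownian motions $W,V$. The condition on $\Lambda_T$ is automatic if $h$ is bounded. By successive conditioning, it also holds if $[0,T]$ is cut into finitely many intervals, on each of which $v$ depends only on the outputs of the earlier intervals. The laws built below are of this type.

Let $|g|$ be the distance from $e$ to $g$ in a left-invariant Riemannian metric, and let $\ell(g)=\min(|g|^2,1)$. The optimal cost is
\[
J(\eps,T)=\inf_v\ \frac1T\,\EE\int_0^T\bigl(\ell(\eta_t)+|v_t|^2\bigr)dt,
\]
where $v$ ranges over output feedbacks. Let $J_s(\eps,T)$ be the optimal cost with full information, that is, the infimum over all $(\FF_t)$-progressive inputs with the expectation taken under $\QQ$.

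\begin{thm}\label{thm:main}
Assume that the permanent trajectory is neutral and that $\kappa$ is finite. For every $N\geq2$ there are $c,K,\eps_0>0$ such that, for $0<\eps\leq\eps_0$ and $\eps^{-2}\leq T\leq\eps^{-N}$,
\begin{align*}
c\,\eps^{2\kappa_c/(2\kappa_c-1)}&\leq J_s(\eps,T)\leq K\eps^{2\kappa_c/(2\kappa_c-1)},\\
c\,\eps^{2\kappa/(2\kappa-1)}&\leq J(\eps,T)\leq K\eps^{2\kappa/(2\kappa-1)}.
\end{align*}
The lower bounds hold for all $T\geq\eps^{-2}$.
\end{thm}

Under these assumptions, the order $\eps^2$ of the linear theory is achievable if and only if $\kappa=1$. Output feedback is as good as state feedback, up to a constant, if and only if $\kappa_o\leq\kappa_c$.

The next result shows that deliberate excitation is needed as soon as the linearized system is unobservable. Since $2\kappa/(2\kappa-1)>1$, corrections of the size of the noise never attain the optimal order in that case.

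\begin{thm}\label{thm:probe}
Under the assumptions of Theorem~\ref{thm:main}, let $\kappa_o\geq2$. For every $M>0$ there is $c>0$ such that, for $\eps$ small and $T\geq\eps^{-2}$, every output feedback satisfies
\[
\frac1T\,\EE\int_0^T|v|^2dt\leq M\eps^2\quad\Longrightarrow\quad\frac1T\,\EE\int_0^T\ell(\eta)\,dt\geq c\,\eps .
\]
\end{thm}

The assumptions of Theorem~\ref{thm:main} are in force in the proofs. The letters $c,K$ denote positive constants which may change from line to line. They do not depend on $\eps$, on the scales $a,b,\tau$, on $T$ or on the law.

\subsection{Error coordinates}

Changing the inner product on $\g$ changes $\ell$ by bounded factors. By neutrality we may therefore assume that every $R_t$ is orthogonal. Conjugation by $\exp(t\xi)$ is then an isometry of $G$. The rotated error $z_t=\exp(t\xi)\eta_t\exp(-t\xi)$ satisfies $|z_t|=|\eta_t|$ and
\begin{equation}\label{eq:z}
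dz=z\circ(R_tBv\,dt+\eps\sigma_t\,dW),\qquad dY=h_t(z)\,dt+\eps\,dV,
\end{equation}
where $\sigma_t=R_t\sigma$ and $h_t(z)=h(\exp(-t\xi)z\exp(t\xi))$. The maps $h_t$ are Lipschitz on bounded sets, uniformly in $t$, and
\begin{equation}\label{eq:hidden}
h_t(z\exp\zeta)=h_t(z)\qquad(\zeta\in\h_1).
\end{equation}

The \emph{displacement} produced by $v$ is the solution of $\dot\gamma=\gamma R_tBv$, $\gamma_0=e$. We have
\begin{equation}\label{eq:factor}
z_t=z_0w_t\gamma_t,\qquad dw=w\circ\eps\Ad_{\gamma_t}\sigma_t\,dW,\qquad w_0=e.
\end{equation}
Suppose $\gamma$ stays in a fixed compact set. In a chart at $e$, the process $w$ has diffusion coefficient $O(\eps)$ and drift $O(\eps^2)$. Apply the Burkholder--Davis--Gundy inequality up to the exit time of the chart, and recall that $\ell\leq1$. This gives
\begin{equation}\label{eq:noise}
\EE\sup_{s\leq t}\ell(w_s)^{q/2}\leq K_q(\eps^2t)^{q/2}\qquad(q\geq2,\ \eps^2t\leq1).
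\end{equation}

Let $\g_j$ be the orthogonal complement of $D_{j-1}$ in $D_j$, and let $\Delta_a$ multiply $\g_j$ by $a^j$. Write $y\in\g$ as $y'+y''$, with $y'\in D_1$ and $y''\perp D_1$, and define
\[
E_a(y)=\exp(\Delta_ay'')\exp(ay')=E_1(\Delta_ay).
\]
For $0<a\leq a_0$, with $a_0$ small, $E_a$ is a chart on the ball $|y|\leq3$, and
\begin{equation}\label{eq:box}
c|\Delta_ay|\leq|E_a(y)|\leq K|\Delta_ay|,\qquad \{|z|\leq ca^{\kappa_c}\}\subset E_a(\{|y|\leq1\}).
\end{equation}
For $X\in D_1$, let $X^a$ be the left-invariant vector field $aX$ written in this chart.

\begin{lem}\label{lem:chart}
If $a_0$ is small, $X^a(y)$ extends smoothly to $0\leq a\leq a_0$, $|y|\leq3$. The fields $X^0$, $X\in D_1$, are bracket generating. Moreover $X^a(y)=X$ whenever $y'=0$.
\end{lem}

\begin{proof}
By \eqref{eq:filt}, the bracket $[Z_1,Z_2]_a=\Delta_a^{-1}[\Delta_aZ_1,\Delta_aZ_2]$ is polynomial in $a$. At $a=0$ it makes $\bigoplus\g_j$ a graded nilpotent Lie algebra generated by $D_1$. Denote its adjoint maps by $\ad^a$, and put $f(s)=(1-\exp(-s))/s$. The pull-back by $E_a$ of the form $\Delta_a^{-1}(z^{-1}dz)$ is
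\[
\omega^a_y=\exp(-\ad^a_{y'})f(\ad^a_{y''})\,dy''+f(\ad^a_{y'})\,dy'.
\]
It is smooth in $(a,y)$ and unipotent at $a=0$. Hence it is invertible for $|y|\leq3$ and $a$ small. The fields $Z^a=(\omega_y^a)^{-1}Z$, $Z\in\g$, represent $\Delta_aZ$. They satisfy $[Z_1^a,Z_2^a]=([Z_1,Z_2]_a)^a$ for $a>0$, and by continuity for $a=0$. This proves the first two claims. If $y'=0$ and $X\in D_1$, then $\omega_y^aX=X$, which is the third.
\end{proof}

\subsection{Design of the controller}

\begin{lem}\label{lem:steer}
For every $T_0\geq0$ there are $T_1>T_0$ and $b_0,K>0$ with the following property. For $0<b\leq b_0$ and $|y|\leq2$, the system $\dot z=zR_tBv$ is steered from $E_b(y)$ at time $T_0$ to $e$ at time $T_1$ by an input with $|v|\leq Kb$, which depends measurably on $(b,y)$.
\end{lem}

\begin{proof}
The vectors $R_tBv$ span $D_1$, so the corresponding fields $X^0$ are bracket generating. As in the proof of the Chow--Rashevskii theorem (see \citealp{jean}), some composition of their flows, started at $0$, has rank $n$ with respect to the flow times, at arbitrarily small values of these times. Append the inverse composition. We obtain vectors $X_i=R_{\theta_i}Bv_i$, $1\leq i\leq l$, and a small $s^*\in\RR^l$ such that
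\[
F(y,s)=\exp(s_lX_l^0)\circ\dots\circ\exp(s_1X_1^0)(y)
\]
satisfies $F(0,s^*)=0$, with $\partial_sF(0,s^*)$ onto. Restrict $s$ to an $n$-dimensional affine space through $s^*$ on which this derivative is invertible. By the contraction principle, every map sufficiently $C^1$-close to $F(0,\cdot)$ has a unique zero near $s^*$, which depends continuously on the map.

The closure of $\{R_t\}$ is a compact group, so each $R_{\theta_i}$ is a limit of $R_t$ along a sequence $t\to+\infty$. Choose times $T_0\leq t_1<\dots<t_l$, at least one unit apart, with $R_{t_i}$ close to $R_{\theta_i}$. Put $T_1=t_l+1$. Apply $v=bs_iv_i/\varpi$ on $[t_i,t_i+\varpi]$, and $v=0$ elsewhere. In the chart $E_b$, the $i$th pulse is the flow over $0\leq r\leq1$ of the field $s_i(R_{t_i+\varpi r}Bv_i)^b$.

Fix the $t_i$ with sufficient accuracy, and fix $\varpi$ small. By Lemma~\ref{lem:chart} there is $r_0\in(0,1)$ such that, for $b$ small and any initial point with $|y|\leq r_0$, the endpoint is a function of $s$ as close to $F(0,\cdot)$ as required. Its zero gives the input. The case $|y|\leq2$ follows from $E_b(y)=E_{2b/r_0}(\Delta_{r_0/2}y)$.
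\end{proof}

\subsection{Design of the observer}

We first find an experiment of amplitude $a$ which reveals every direction with strength at least $a^{\kappa_o-1}$.

\begin{lem}\label{lem:input}
There is a piecewise constant input $v^*$ on an interval $[0,T_0]$ such that, for $a$ small, all solutions of $\dot\zeta_t=-[\xi+aBv^*(t),\zeta_t]$ satisfy
\[
\|C\zeta_\cdot\|_{L^2(0,T_0)}\geq ca^{\kappa_o-1}|\zeta_0|.
\]
\end{lem}

\begin{proof}
Let $\zeta^{(j)}$ be the component of $\zeta$ in the orthogonal complement of $\h_{j+1}$ in $\h_j$, for $0\leq j<\kappa_o$. Put $S_a\zeta=\sum a^j\zeta^{(j)}$. The map $S_a$ commutes with $\ad_\xi$, and $CS_a=C$. For $X\in D_1$, \eqref{eq:filt} shows that $aS_a\ad_XS_a^{-1}$ has a limit $M_X$ as $a\to0$, given by
\[
M_X\zeta=\sum_{j\geq1}[X,\zeta^{(j)}]^{(j-1)}.
\]
The equation for $S_a\zeta_t$ thus tends to the bilinear system
\begin{equation}\label{eq:bilinear}
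\dot\zeta=-\ad_\xi\zeta-M_{Bv}\zeta,\qquad\text{with output }C\zeta.
\end{equation}

Let $\mathcal N$ be the space of initial states of \eqref{eq:bilinear} whose output vanishes for all piecewise constant inputs. It is invariant under $\ad_\xi$ and every $M_{Bv}$. Since $[\ad_\xi,M_X]=M_{[\xi,X]}$, it is invariant under $M_X$ for all $X\in D_1$. Taking $v=0$ gives $\mathcal N\subset\h_1$. Suppose $\mathcal N\subset\h_j$ with $1\leq j<\kappa_o$, and let $\zeta\in\mathcal N$. Then $(M_X\zeta)^{(j-1)}=0$ for all $X\in D_1$, that is, $[D_1,\zeta^{(j)}]\subset\h_j$. Hence $\zeta^{(j)}\in\h_{j+1}$, and so $\zeta^{(j)}=0$. By induction $\mathcal N=0$.

If an input on a finite interval gives zero output for some non-zero initial state, the corresponding final state is non-zero. We can then prolong the input so as to detect it. This lowers the dimension of the undetected subspace. After at most $n$ steps we have an input $v^*$ for which \eqref{eq:bilinear} has a positive definite observability Gramian. By continuity in $a$,
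\[
\|C\zeta_\cdot\|_{L^2}\geq c|S_a\zeta_0|\geq ca^{\kappa_o-1}|\zeta_0|.\qedhere
\]
\end{proof}

The lemma remains true if $v^*$ is multiplied by a positive constant. Let $\gamma$ be the displacement produced by $av^*$. In the chart $E_b$, the curve $z\gamma_t$ has velocity $(a/b)(R_tBv^*)^b$. By Lemma~\ref{lem:chart} we may therefore take $v^*$ so small that
\begin{equation}\label{eq:stay}
E_b(\{|y|\leq1\})\,\gamma_{T_0}\subset E_b(\{|y|\leq2\})\qquad(a\leq b\leq a_0).
\end{equation}

\begin{lem}\label{lem:observer}
Let $U$ be a sufficiently small closed ball centered at $e$, and let $a,\eps$ be small. Apply $av^*$ on $[0,T_0]$. There is an estimate $\hat z\in U$, depending only on the output over $[0,T_0]$, such that for every $z_0\in U$ and $q\geq2$
\[
\EE|\hat z^{-1}z_0|^q\leq K_q\bigl(\eps a^{1-\kappa_o}\bigr)^q .
\]
\end{lem}

\begin{proof}
The difference $h(g\exp Z)-h(g)$ vanishes for $Z\in\h=\ker C$. Integrate its derivative from the projection of $Z$ on $\h$ to $Z$. For $g$ near $e$ and $Z$ small, this gives
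\[
h(g\exp Z)-h(g)=CZ+O\bigl((|g|+|Z|)\,|CZ|\bigr).
\]
Let $z$ and $\tilde z=z\exp\zeta_0$ belong to $U$. The curve $\zeta_t=R_{-t}\Ad_{\gamma_t}^{-1}\zeta_0$ solves the equation of Lemma~\ref{lem:input}. Take $g=\exp(-t\xi)z\gamma_t\exp(t\xi)$ and $Z=\zeta_t$. If $U$ and $a$ are small, we get
\[
|h_t(\tilde z\gamma_t)-h_t(z\gamma_t)-C\zeta_t|\leq\tfrac12|C\zeta_t|.
\]
Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of the subspace of $L^2(0,T_0;\RR^p)$ formed by the functions $C\zeta_\cdot$. Put $\Phi_i(z)=\int_0^{T_0}\langle\phi_i,h_t(z\gamma_t)\rangle dt$. Then
\begin{equation}\label{eq:Phi}
|\Phi(\tilde z)-\Phi(z)|\geq\tfrac12\|C\zeta_\cdot\|_{L^2}\geq ca^{\kappa_o-1}|z^{-1}\tilde z|.
\end{equation}

Put $\hat\Phi_i=\int_0^{T_0}\langle\phi_i,dY\rangle$, and let $\hat z$ be a measurable minimizer of $|\Phi(z)-\hat\Phi|$ over $U$. Then $|\Phi(\hat z)-\Phi(z_0)|\leq2|\hat\Phi-\Phi(z_0)|$. Let $\bar w=\sup_{t\leq T_0}\ell(w_t)^{1/2}$, and let $\Gamma$ be the standard Gaussian vector with entries $\int\langle\phi_i,dV\rangle$. If $\bar w<1$, \eqref{eq:factor} gives $|\hat\Phi-\Phi(z_0)|\leq K\bar w+\eps|\Gamma|$. With \eqref{eq:Phi},
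\[
|\hat z^{-1}z_0|\leq Ka^{1-\kappa_o}(\bar w+\eps|\Gamma|).
\]
This also holds if $\bar w=1$, since $U$ is bounded. We conclude by \eqref{eq:noise}.
\end{proof}

\subsection{The control law}\label{sec:law}

We now prove the upper bounds of Theorem~\ref{thm:main}. Set
\[
a=\eps^{1/(2\kappa-1)},\qquad\delta=a^\kappa,\qquad\tau=T_1+a^{2-2\kappa}.
\]
The law repeats a cycle of length $\tau$. Since the equations for $\eta$ are time-invariant, we restart the clock and the rotating frame at the beginning of each cycle.
\begin{enumerate}
\item On $[0,T_0]$, apply $av^*$ and compute $\hat z$.
\item On $[T_0,T_1]$, apply the input which would steer $\hat z\gamma_{T_0}$ to $e$ without noise.
\item On $[T_1,\tau]$, apply $v=0$.
\end{enumerate}
Step 2 uses Lemma~\ref{lem:steer} with $b=\max(a,K|\hat z|^{1/\kappa_c})$. This is allowed by \eqref{eq:box} and \eqref{eq:stay}, provided $U$ and $\eps$ are small. The input is bounded by a constant whatever the true state is.

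Consider a cycle starting from $z_0\in U$. Lemma~\ref{lem:observer} gives $\EE|\hat z^{-1}z_0|^q\leq K_q\delta^q$, because $\eps a^{1-\kappa_o}\leq\delta$. For $t\geq T_1$ we have $\gamma_t=\hat z^{-1}$, hence
\[
z_t=\hat z\,(\hat z^{-1}z_0w_t)\,\hat z^{-1}.
\]
Conjugation by elements of $U$ is uniformly Lipschitz, and $\eps^2\tau\leq K\delta^2$. By \eqref{eq:noise},
\begin{equation}\label{eq:reset}
\EE\,\ell(z_t)^{q/2}\leq K_q\delta^q\qquad(T_1\leq t\leq\tau).
\end{equation}
For $t\leq T_1$ we have $|v|+|\gamma_t|\leq Kb$, so the running cost is at most $K(\ell(z_0)+\ell(w_t)+b^2)$. Since $|\hat z|\leq1$ and $s^{2/\kappa}\leq1+s^2$ for $s\geq0$,
\[
b^2\leq K\bigl(a^2+|\hat z|^{2/\kappa}\bigr)\leq Ka^2\bigl(1+|\hat z|^2/\delta^2\bigr)\leq K\tau(\delta^2+|\hat z|^2).
\]
Altogether,
\begin{equation}\label{eq:cycle}
\EE\int_0^\tau\bigl(\ell(z_t)+|v_t|^2\bigr)dt\leq K\tau\bigl(\delta^2+\ell(z_0)\bigr).
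\end{equation}

These estimates hold conditionally on the past of the cycle. By \eqref{eq:reset}, the probability that some cycle before time $T$ starts outside $U$ is at most $K_qT\delta^q$. Since $\delta\leq\eps^{1/2}$ and $T\leq\eps^{-N}$, it is at most $K\delta^2$ for $q=2N+2$. The running cost is bounded on that event. By \eqref{eq:reset} and \eqref{eq:cycle}, every cycle then has expected cost at most $K\tau\delta^2$. As $T\geq\tau$, we obtain $J\leq K\delta^2$.

With full information, replace $\kappa$ by $\kappa_c$, and take $\hat z=z_0$ if $z_0\in U$ and $\hat z=e$ otherwise. The same computation gives the upper bound for $J_s$.

\section{Optimality among all causal laws}

Fix a smooth nondecreasing function $\chi$ with $\chi(s)=s$ on $[0,1]$ and $\chi=2$ on $[3,\infty)$. Define $\Psi_a(E_a(y))=\chi(|y|^2)$ for $|y|\leq2$, and $\Psi_a=2$ elsewhere on $G$. Let $\eps^2\LL_t$ be the generator of \eqref{eq:z} with $v=0$.

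\begin{lem}\label{lem:test}
For $a$ small and $X\in D_1$, the following bounds hold on all of $G$:
\begin{gather*}
\Psi_a\leq Ka^{-2\kappa_c}\ell,\qquad |X\Psi_a|\leq Ka^{-2}\ell^{1/2}|X|,\\
ca^{-2\kappa_c}-Ka^{-4\kappa_c}\ell\leq\LL_t\Psi_a\leq Ka^{-2\kappa_c}.
\end{gather*}
\end{lem}

\begin{proof}
The first bound follows from \eqref{eq:box}. For the second, write
\[
X\Psi_a=2a^{-1}\chi'(|y|^2)\langle y,X^a(y)\rangle .
\]
By Lemma~\ref{lem:chart} the scalar product vanishes when $y'=0$, so it is at most $K|y'||X|$ in absolute value. Moreover $a|y'|\leq K\ell^{1/2}$ by \eqref{eq:box}.

In the fixed coordinates $r=\Delta_ay=E_1^{-1}(z)$, the operator $\LL_t$ is uniformly elliptic with bounded coefficients. The first two derivatives of $\Psi_a$ are $O(a^{-2\kappa_c})$, so $|\LL_t\Psi_a|\leq Ka^{-2\kappa_c}$. Where $|y|\leq1$ we have $\Psi_a=\sum_ja^{-2j}|r_j|^2$, with $r_j\in\g_j$ and $|r|\leq a$. There ellipticity gives $\LL_t\Psi_a\geq ca^{-2\kappa_c}$. Everywhere else $\ell\geq ca^{2\kappa_c}$, and the lower bound holds for $K$ large.
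\end{proof}

\subsection{The cost of steering}

Take the scales \eqref{eq:scales} with $k=\kappa_c$, and any progressive input of finite cost. It\^o's formula and Lemma~\ref{lem:test} give
\[
2\geq\EE\Psi_a(z_T)\geq\EE\int_0^T\Bigl(ca^{2k-2}-Ka^{-2}\bigl(\ell(z)+|v|^2\bigr)\Bigr)dt.
\]
The average cost is therefore at least $(ca^{2k}-2a^2/T)/K$. For $T\geq\eps^{-2}$ we have $a^2/T\leq a^{4k}$. This proves the lower bound for $J_s$. The argument applies equally under $\PP$, so it proves the lower bound for $J$ when $\kappa_o\leq\kappa_c$.

\subsection{The cost of observing}

The next lemma says that, as long as the state stays in the chart $E_a$, a unit of input energy buys at most $Ka^{2k-4}/\eps^2$ units of information on a direction of $\h_{k-1}$.

\begin{lem}\label{lem:info}
Let $2\leq k\leq\kappa_o$. There are $a_1,c_1,c_2>0$ with the following property. Let $0<a\leq a_1$, $\eps\leq1$, $\tau\geq1$ and $[s,s+\tau]\subset[0,T]$. If an output feedback of finite cost satisfies
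\begin{equation}\label{eq:confined}
a^{-2\kappa_c}\bigl(\EE\ell(z_s)+\eps^2\tau\bigr)+a^{-2}\,\EE\int_s^{s+\tau}\ell(z)^{1/2}|v|\,dt\leq c_1,
\end{equation}
then
\[
\EE\ell(z_{s+\tau})\geq\frac{c_2\eps^2}{\II},\qquad\text{where}\quad\II=\frac1\tau+\eps^2\tau+a^{2k-4}\,\EE\int_s^{s+\tau}|v|^2dt.
\]
\end{lem}

\begin{proof}
\emph{Step 1: localization.} Let $\rho$ be the first time $t\geq s$ at which $\Psi_a(z_t)\geq1$, or $s+\tau$ if this is earlier. Let $\mathcal A_0=\{\Psi_a(z_\rho)<1\}$. On this event $\rho=s+\tau$. By It\^o's formula, Lemma~\ref{lem:test} and \eqref{eq:confined}, $\EE\Psi_a(z_\rho)\leq Kc_1$. We choose $c_1$ so that $\PP(\mathcal A_0)\geq3/4$.

Fix a unit vector $\zeta\in\h_{k-1}$. For $s\leq t<\rho$ we have $z_t=E_a(y)$ with $|y|<1$, and
\[
\Ad_{z_t}^{-1}=\exp(-a\ad_{y'})\exp(-\ad_{\Delta_ay''})=I+O(a).
\]
Expand this product in powers of $a$, with $y$ fixed. By \eqref{eq:filt}, the coefficient of $a^i$ maps $\zeta$ into $\h_{k-1-i}$. Hence
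\begin{equation}\label{eq:dist}
\dist(\Ad_{z_t}^{-1}\zeta,\h_1)\leq Ka^{k-1},\qquad\dist(\Ad_{z_t}^{-1}\zeta,\h_2)\leq Ka^{k-2}.
\end{equation}

\emph{Step 2: a perturbation which is hard to see.} Let $\Pi$ be the orthogonal projection on $\h_1^\perp$. On $[s,\rho]$ define adapted processes by the linear equations
\[
\mu_t=\frac{t-s}{\tau}\,\zeta+\nu_t,\qquad\lambda_t=\Ad_{z_t}^{-1}\mu_t,\qquad\dot\nu_t=-\Pi\lambda_t,\qquad\nu_s=0.
\]
Put $\mu_t=0$ before $s$ and $\mu_t=\mu_\rho$ after $\rho$. The role of $\nu$ is to damp the visible part $\Pi\lambda$.

We have $\nu\in\h_1^\perp$ and, by \eqref{eq:dist}, $\dot\nu=-(I+O(a))\nu+O(a^{k-1})$. For $a_1$ small this gives $|\nu|\leq Ka^{k-1}$. Consequently $|\lambda|\leq2$ and $\dist(\lambda,\h_2)\leq Ka^{k-2}$. Since $[D_1,\h_2]\subset\h_1$,
\[
|\Pi[R_tBv,\lambda]|\leq Ka^{k-2}|v|.
\]
On $[s,\rho]$ the equation for $\lambda$ is
\[
d\lambda=-[R_tBv\,dt+\eps\sigma_t\circ dW,\lambda]+\Ad_z^{-1}(\zeta/\tau-\Pi\lambda)\,dt.
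\]
Its projection, in It\^o form, reads
\[
d(\Pi\lambda)=-(I+O(a))\Pi\lambda\,dt+O\bigl(\tau^{-1}+\eps^2+a^{k-2}|v|\bigr)dt+O(\eps)\,dW.
\]
Apply It\^o's formula to $|\Pi\lambda|^2$, which vanishes at time $s$, and use Young's inequality. We obtain
\begin{equation}\label{eq:visible}
\EE\int_s^\rho|\Pi\lambda|^2dt\leq K\II.
\end{equation}

\emph{Step 3: change of measure.} Let $\theta=c_3\eps/\sqrt\II$, with $c_3$ small. Since $\II\geq2\eps$, we have $\theta\leq c_3$. Put $m_t=\exp(\theta\mu_t)$ and $z'_t=m_tz_t$. Then $z'$ solves the state equation \eqref{eq:z} with the same input $v$, and with $W$ replaced by
\[
W'=W+\int\alpha\,dt,\qquad\alpha=\eps^{-1}\sigma_t^{-1}\Ad_z^{-1}(m^{-1}\dot m).
\]
The process $\alpha$ is bounded and vanishes outside $[s,\rho]$. On that interval $z'=z\exp(\theta\lambda)$, while \eqref{eq:hidden} gives $h_t(z)=h_t\bigl(z\exp(\theta(\lambda-\Pi\lambda))\bigr)$. Therefore
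\begin{equation}\label{eq:shifts}
|\alpha|\leq K\frac\theta\eps\bigl(\tau^{-1}+|\Pi\lambda|\bigr),\qquad|h_t(z')-h_t(z)|\leq K\theta|\Pi\lambda|.
\end{equation}

Let $\QQ'$ have density $\exp(-\int\langle\alpha,dW\rangle-\frac12\int|\alpha|^2dt)$ with respect to $\QQ$. By Girsanov's theorem, $W'$ and $Y/\eps$ are independent Brownian motions under $\QQ'$. Now $v$ is a functional of $Y$ alone. Hence $(z',Y)$ has under $\QQ'$ the law which $(z,Y)$ has under $\QQ$. Let $\Lambda_T'$ be \eqref{eq:Lambda} with $h_t(z')$ in place of $h(\eta)$, and let $\PP'=\Lambda_T'\QQ'$. It follows that $\PP'$ is a probability and that
\begin{equation}\label{eq:law}
\text{the law of $z'$ under $\PP'$ is the law of $z$ under $\PP$.}
\end{equation}
Stop the two density processes at $\rho$. The relative entropy of $\PP$ with respect to $\PP'$ on $\FF_\rho$ is
\[
\frac12\,\EE\int_s^\rho\Bigl(|\alpha|^2+\eps^{-2}|h_t(z')-h_t(z)|^2\Bigr)dt\leq K\frac{\theta^2\II}{\eps^2}=Kc_3^2,
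\]
by \eqref{eq:visible} and \eqref{eq:shifts}. For $c_3$ small, Pinsker's inequality gives $|\PP(\mathcal A)-\PP'(\mathcal A)|\leq1/4$ for all $\mathcal A\in\FF_\rho$.

\emph{Step 4: the two motions cannot both end near $e$.} On $\mathcal A_0$ we have $\lambda_{s+\tau}=\zeta+O(a)$, so the distance from $z_{s+\tau}$ to $z'_{s+\tau}$ is at least $\theta/2$. Let
\[
\pi=\PP(|z_{s+\tau}|\geq\theta/4),\qquad\mathcal A=\mathcal A_0\cap\{|z_\rho|<\theta/4\}\in\FF_\rho.
\]
On $\mathcal A$ we have $|z'_{s+\tau}|\geq\theta/4$. By \eqref{eq:law},
\[
\pi\geq\PP'(\mathcal A)\geq\PP(\mathcal A)-\tfrac14\geq\tfrac12-\pi.
\]
Thus $\pi\geq1/4$ and $\EE\ell(z_{s+\tau})\geq\theta^2/64$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
It remains to bound $J$ from below when $\kappa_o>\kappa_c$. Take the scales \eqref{eq:scales} with $k=\kappa_o$. Then $\tau\delta^2=a^2$, $\eps^2\tau=\delta^2$, and $T\geq2\tau$ for $\eps$ small. Suppose an output feedback has average cost at most $\beta\delta^2$, with $0<\beta\leq1$. Averaging over $s\in[0,T-\tau]$, we find $s$ such that
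\[
\EE\ell(z_s)+\EE\ell(z_{s+\tau})+\frac1\tau\,\EE\int_s^{s+\tau}\bigl(\ell(z)+|v|^2\bigr)dt\leq6\beta\delta^2 .
\]
The left side of \eqref{eq:confined} is then at most $7a^2+3\beta$, and $\II\leq8a^{2k-2}$. For $\eps$ small, either $\beta\geq c_1/6$, or Lemma~\ref{lem:info} applies and gives $6\beta\delta^2\geq c_2\delta^2/8$. In both cases $\beta$ is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
Use Lemma~\ref{lem:info} with $k=2$, $a=a_1$ and $\tau=1/\eps$. Suppose the average of $\EE\ell(z)$ is at most $\beta\eps$, with $0<\beta\leq1$. The same averaging gives $s$ such that
\[
\EE\ell(z_s)+\EE\ell(z_{s+\tau})+\frac1\tau\,\EE\int_s^{s+\tau}\ell(z)\,dt\leq8\beta\eps,\qquad\EE\int_s^{s+\tau}|v|^2dt\leq8M\eps .
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{eq:confined} is $O(\sqrt\eps)$. Also $\II\leq(2+8M)\eps$. Hence $8\beta\geq c_2/(2+8M)$ for $\eps$ small.
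\end{proof}

\section{Example: a wheeled robot at rest and in rotation}

Consider the robot of \cite{bmrs}, with the angular rate as its second input instead of the steering angle:
\[
\dot x_1=u_1\cos\theta,\qquad\dot x_2=u_1\sin\theta,\qquad\dot\theta=u_2.
\]
Noise is added as in \eqref{eq:x}, so it includes sideways slip. Here $G=SE(2)$. Its Lie algebra has a basis $e_1$ (forward), $e_2$ (sideways), $e_3$ (rotation), with
\[
[e_3,e_1]=e_2,\qquad[e_3,e_2]=-e_1,\qquad[e_1,e_2]=0.
\]
The range of $B$ is $\spn(e_1,e_3)$. A position sensor with isotropic noise gives \eqref{eq:y} with $\h=\RR e_3$. When the reference is at rest, so do the squared distances to three non-collinear landmarks, since they define an immersion of the plane.

Let $\xi=\bar u_1e_1+\bar u_2e_3$. If $\xi=0$, then $D_1=\spn(e_1,e_3)$ and $D_2=\g$. If $\bar u_2\neq0$, then $D_1=\g$. Since $[\xi,e_3]=-\bar u_1e_2$, we have $\h_1=0$ when $\bar u_1\neq0$. When $\bar u_1=0$ we have $\h_1=\h$, and $\h_2=0$ because $[e_1,e_3]\notin\h$. Theorem~\ref{thm:main} gives the following orders.
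\begin{center}
\begin{tabular}{lcccc}
\hline
Reference&$\kappa_c$&$\kappa_o$&State feedback&Output feedback\\
\hline
Circle ($\bar u_1\bar u_2\neq0$)&1&1&$\eps^2$&$\eps^2$\\
Spin on the spot ($\bar u_1=0$, $\bar u_2\neq0$)&1&2&$\eps^2$&$\eps^{4/3}$\\
Rest ($\bar u_1=\bar u_2=0$)&2&2&$\eps^{4/3}$&$\eps^{4/3}$\\
\hline
\end{tabular}
\end{center}
At rest, the law of Section~\ref{sec:law} makes maneuvers of typical amplitude $\eps^{1/3}$, at intervals of order $\eps^{-2/3}$. Even perfect knowledge of the state would not improve the order of the cost. When the robot spins on the spot, it would.

The gap between the two depths can be arbitrarily large. For $k\geq2$, let $G$ be the group of maps $(s_1,s_2)\mapsto(s_1+r,s_2+P(s_1))$, where $r\in\RR$ and $P$ is a polynomial of degree less than $k$. Take a fully actuated system at rest, and measure the image of the origin. For $j\geq1$, the space $\h_j$ consists of the fields $P(s_1)\partial_2$ with $P$ divisible by $s_1^j$. Thus $\kappa_c=1$ and $\kappa_o=k$.

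\section{Infinite horizon on compact groups}

The law of Section~\ref{sec:law} is local, and on a very long horizon the noise may carry the state out of $U$. On a compact group, occasional large maneuvers repair this without changing the order of the cost.

\begin{thm}\label{thm:compact}
Let $G$ be compact and connected, and consider any permanent trajectory with $\kappa$ finite. Assume that $h$ induces an embedding of $G/H$ and that $G$ acts faithfully on $G/H$. Then the bounds of Theorem~\ref{thm:main} hold for all $T\geq\eps^{-2}$, with constants and laws independent of $T$. In particular they hold for the optimal long-run average costs.
\end{thm}

\begin{proof}
Only the upper bounds need a proof. By Lemma~\ref{lem:steer}, all displacements in a ball centered at $e$ can be produced in a fixed time with bounded inputs. Changing the starting time conjugates the displacements by some $\exp(t\xi)$, which preserves the ball. A finite power of the ball covers $G$. So every displacement can be produced in a fixed time, from any starting time, by a uniformly bounded input chosen measurably.

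Closed subgroups of a compact Lie group satisfy the descending chain condition. By faithfulness there are thus finitely many points $g_iH$ whose stabilizers have trivial intersection. Choose a bounded input on an interval $[0,T_2]$ such that $\gamma_{t_i}\exp(t_i\xi)=g_i$ at some times $t_i$. The value $h_{t_i}(z\gamma_{t_i})$ determines $zg_iH$ smoothly. Hence the map
\[
z\longmapsto\bigl(t\mapsto h_t(z\gamma_t)\bigr)\in L^2(0,T_2;\RR^p)
\]
is an injective immersion of the compact manifold $G$. Its projections on the first vectors of an orthonormal basis converge to it in $C^1$, so one of them is an embedding. This gives \eqref{eq:Phi} on all of $G$, with a fixed constant in place of $ca^{\kappa_o-1}$.

The estimator of Lemma~\ref{lem:observer}, with this input and with $U$ replaced by $G$, has error $O(\eps)$ in all moments. Steer next so that the total displacement is $\hat z^{-1}$. This maneuver has bounded duration and cost. By \eqref{eq:factor} and \eqref{eq:noise}, it ends with $\EE\ell(\eta)^{q/2}\leq K_q\eps^q$ from every initial state.

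Follow it by $\lceil\eps^{-2}/\tau\rceil$ cycles of the local law, and repeat. Each such block has length of order $\eps^{-2}$. By the estimates of Section~\ref{sec:law}, its expected cost is at most $K(1+\eps^{-2}\delta^2)$, whatever the initial state. Since $\eps\leq\delta$, the average cost is at most $K\delta^2$ for all $T\geq\eps^{-2}$. With full information the same argument applies, with $\kappa_c$ in place of $\kappa$ and $\hat z=z_0$ in the large maneuver.
\end{proof}

For instance, take $SO(l)$ at rest, with $l\geq3$. Let the inputs be the rates of rotation in the coordinate planes $(i,i+1)$, and measure the first column. Then $D_j$ is spanned by the rotations in the planes $(i,i')$ with $|i-i'|\leq j$, and $\h_j$ consists of the skew matrices whose first $j$ columns vanish. Both depths equal $l-1$, and the optimal long-run cost has order $\eps^{(2l-2)/(2l-3)}$.

\section{Conclusion}

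Around a neutral permanent trajectory with finite depths, two integers computed in the Lie algebra determine the order of the optimal output feedback cost. This holds on polynomially long horizons for every connected group, and on an infinite horizon for compact groups under global observability. Separation survives up to a constant factor, provided the observer is allowed to probe. The observer and the controller then have to agree only on the amplitude and the period of the maneuvers.

We have not determined the optimal constants. Nor have we treated noises of different orders of magnitude, or permanent trajectories with unbounded adjoint flow, such as straight lines on $SE(2)$ and $SE(3)$.

\end{document}
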